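# Fixed Thresholds Can Force One Latent Attribute per Item in Cognitive Diagnostic Models for Ordinal Assessments

Claude

*Autonomous unpublished manuscript*

## Abstract

The endogeneity-aware cognitive diagnostic model (EACDM) of Huang, Ouyang and Kang fixes both the error variance and the spacing of the category thresholds at one. We show that recovery of the latent structure does not extend to thresholds that are only approximately correct. Suppose the data follow a main-effects probit model with $K$ attributes and $J$ items, each with an interior category of width at most $1-\varepsilon$. For bounded predictors and widths bounded away from zero, any fixed-threshold main-effects model that reproduces the response distribution needs $J-O(K/\varepsilon)$ attributes, whatever the $Q$-matrix. Suppose instead that all profiles occur, each attribute has four single-attribute ordinal items, and the threshold errors are of order $\varepsilon$ and small. Then $J$ attributes are needed even to reduce the order of the approximation error. This bound is attained for three-category single-attribute items. In this small-error setting with a common error $\varepsilon$, the ordinary BIC, given large enough candidates, switches from the true dimension to at least one attribute per item at $\varepsilon\asymp\sqrt{\log N/N}$. Finally, the published category frequencies of the Parkinson's disease application reject the fixed-threshold EACDM at every latent dimension.

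## 1 Introduction

Clinical rating scales record symptoms in a few ordered categories. A cognitive diagnostic model (CDM) summarizes dozens of such ratings by a small number of binary attributes, which are then read as symptom dimensions. The number of attributes is therefore a scientific finding, and it matters whether it reflects the patients or a modeling convention.

Culpepper (2019) developed an exploratory CDM for ordinal responses with a cumulative probit link. Wayman et al. (2025) studied a related model with covariates and estimated thresholds. Huang, Ouyang and Kang (2026), hereafter HOK, proposed the EACDM, in which one block of attributes is regressed on another. Their identifiability conditions require at least $2K_d+1$ items for a block with $K_d$ attributes. Related conditions appear in Gu and Xu (2021) and Lee and Gu (2026). These identifiability results assume that the fitted family contains the truth. To simplify estimation, HOK follow Culpepper in placing the thresholds at $0,1,2,\ldots$.

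Once the error variance is fixed, however, only one threshold per item can be fixed without loss of generality. Some effects of such misspecification are known. Mixing increases dispersion in exponential families (Shaked, 1980). Cai, Campbell and Broderick (2021) proved that a misspecified kernel makes the posterior number of mixture components diverge; see also Guha, Ho and Nguyen (2021). The divergence theorem requires all finite mixtures to be identifiable, which fails for our models because the response space is finite. Nguyen and Hirose (2026) showed that BIC selects a pseudo-true order in factor analysis, and Golden and Hosseinpourkhoshkbari (2026) developed misspecification tests for CDMs. We know of no earlier lower bound on the number of attributes needed to absorb a threshold error.

Linear factor analysis suggests an answer. Fixing the residual variances too low leaves a full-rank diagonal matrix for the factors to explain. This argument does not transfer to ordinal data, because three categories do not determine the covariance of the linear predictors. A competing model can also place rare profiles arbitrarily far away.

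We give bounds that hold against all such competitors.

1. **Errors of any size.** If each of $J$ items has a category that is too narrow by $\varepsilon$, then under a boundedness condition at least $J-O(K/\varepsilon)$ attributes are needed. For well-separated profiles the bound is $J-K$ (Proposition 1).
2. **Small errors.** With positive profile probabilities and four single-attribute ordinal items per attribute, we find the exact dimension threshold for small errors of comparable size (Propositions 2 and 3). A category that is too wide cannot be fitted at any dimension in this setting.
3. **Model selection.** For the same designs, we determine the order of threshold error that the ordinary BIC tolerates (Proposition 4).

Section 2 defines the models and Section 3 states the results. Section 4 applies them to the simulation design and data of HOK, and Section 5 discusses limitations. Complete proofs are in the Supplementary Material that follows the references.

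## 2 Model Setup

### 2.1 Measurement Model with General Thresholds

Item $j$ has response $Y_j\in\{0,\ldots,M_j-1\}$. Given the profile $\alpha=c\in\{0,1\}^K$, where $K\ge1$, the $J$ responses are independent and

$$
\Pr(Y_j\ge s\mid\alpha=c)=\Phi(\mu_{jc}-\tau_{js}),\qquad \mu_c=\beta_0+\Delta c, \tag{1}
$$

for $s=1,\ldots,M_j-1$. Here $0=\tau_{j1}<\tau_{j2}<\cdots$. The loading matrix $\Delta$ is nonnegative, and its support is the $Q$-matrix.

An item is *ordinal* if $M_j\ge3$, and *pure* if it has exactly one positive loading. An interior category $m\in\{1,\ldots,M_j-2\}$ has *width* $w_{jm}=\tau_{j,m+1}-\tau_{jm}$. A *fixed-threshold* model has $\tau_{js}=s-1$, so all its widths equal one.

### 2.2 Structural Model

The EACDM divides the items and attributes into blocks $d=1,2$ of sizes $J_d$ and $K_d$, and $\Delta$ is block diagonal. The exogenous profile $\alpha^{(2)}$ has an unrestricted distribution that does not depend on the covariate vector $Z$, which includes an intercept. Given $(\alpha^{(2)},Z)$, the endogenous attributes are independent with

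$$
\operatorname{logit}\Pr(\alpha^{(1)}_k=1\mid\alpha^{(2)},Z)=\lambda_k^\top Z+\gamma_k^\top\alpha^{(2)}. \tag{2}
$$

Throughout, the data follow (1) and (2), and the fitted model has fixed thresholds. The threshold spacing is the only misspecification.

### 2.3 The Class of Competing Models

For the lower bounds, fix one block and one covariate value, and drop the index $d$. The true response distribution is $P=\sum_c\pi_cP_c$, where $P_c$ is the product distribution in (1). The same bounds apply to both blocks together, and hence to a conventional main-effects CDM.

For $x\in\mathbb R^J$, let $p(\cdot\mid x)$ be the product distribution with $\Pr(Y_j\ge s)=\Phi(x_j-s+1)$. Write $P_\nu=\int p(\cdot\mid x)\,d\nu(x)$.

**Definition 1.** The class $\mathcal F_r$ consists of all $P_\nu$ for which $\nu$ is a finitely supported probability measure on an affine subspace of dimension at most $r$. We write $\operatorname{dist}(P,\mathcal F_r)=\inf_{R\in\mathcal F_r}\|P-R\|_1$.

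Every fixed-threshold main-effects CDM with $r$ attributes belongs to $\mathcal F_r$, whatever its $Q$-matrix, loadings and structural model. The class $\mathcal F_J$ contains these models for every number of attributes.

## 3 Bounds on the Latent Dimension

### 3.1 Lower Bounds

Let $S$ be a set of items and let $0<\varepsilon<1$. We use two conditions, one for each bound.

- **(B1)** Each $j\in S$ has an interior category $m_j$ with $1/B\le w_{jm_j}\le1-\varepsilon$. Moreover, $|\mu_{jc}-\tau_{js}|\le B$ for all $c$ and $s\in\{m_j,m_j+1\}$.
- **(B2)** Every $\pi_c$ is positive, and every attribute has at least four pure ordinal items.

Condition (B1) places no restriction on the pattern of the $Q$-matrix or on the profile distribution.

**Proposition 1 (Errors of Any Size).** *For each $B$ there is a constant $C$, depending only on $B$, such that the following hold under (B1).*

*(a) $\operatorname{dist}(P,\mathcal F_r)>0$ for every $r<|S|-CK/\varepsilon$.*

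*(b) If $\sum_{j\in S}(\mu_{jc}-\mu_{jc'})^2\ge C\{K+\log(1/\varepsilon)\}$ for all $c\ne c'$, then $\operatorname{dist}(P,\mathcal F_r)>0$ for every $r<|S|-K$.*

For fixed $K$, $B$ and $\varepsilon$, all but a bounded number of affected items therefore cost one attribute each. For small errors the loss can be removed. Let $\Delta_{-S}$ consist of the rows of $\Delta$ outside $S$, and define

$$
r(S)=|S|+\operatorname{rank}(\Delta_{-S}).
$$

This equals $J$ when $S$ contains all items. It equals $K+|S|$ when the remaining loadings have rank $K$.

**Proposition 2 (Small Errors).** *Fix $(\beta_0,\Delta,\pi)$ and the numbers of categories so that (B2) holds, and fix $\kappa\in(0,1]$. There are $\varepsilon_0,C_0>0$ such that the following hold whenever $\varepsilon\le\varepsilon_0$ and $|w_{jm}-1|\le\varepsilon$ for all $j,m$.*

*(a) If every item in $S$ has a width at most $1-\kappa\varepsilon$, then $\operatorname{dist}(P,\mathcal F_r)\ge\varepsilon/C_0$ for every $r<r(S)$.*

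*(b) If some width is at least $1+\kappa\varepsilon$, then $\operatorname{dist}(P,\mathcal F_J)\ge\varepsilon/C_0$.*

Ignoring the threshold errors altogether already gives distance $O(\varepsilon)$. Part (a) says that adding attributes does not improve this order before their number reaches $r(S)$.

Both proofs use posterior means of the competitor's linear predictors. These means lie in its affine subspace, and Jensen's inequality bounds them by observable probabilities. Responses above a narrow category push the mean up, and responses below it push the mean down. Choosing the side separately for each item then rules out a hyperplane containing the competitor. The main work is to separate this effect from uncertainty about the true profile.

### 3.2 Matching Constructions

Let $S_d$ be the set of affected ordinal items in block $d$.

**Proposition 3 (Attainment).** *Suppose that the interior categories of each item $j\in S_1\cup S_2$ have a common width $w_j\in[1-\varepsilon,1)$, and that all other widths equal one.*

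*(a) For every covariate value, the response distribution of block $d$ belongs to $\mathcal F_{r(S_d)}$.*

*(b) As $\varepsilon\to0$, a fixed-threshold EACDM of dimensions $(K_1+|S_1|,K_2+|S_2|)$ matches the joint response distribution within $O(\varepsilon^2)$, uniformly in the covariates.*

*(c) If the affected items are pure with three categories, the match in (b) can be made exact for all sufficiently small $\varepsilon$.*

*(d) Suppose all items of block $d$ are affected and are pure with three categories. For any $\varepsilon<1$ and any covariate value, the distribution of that block is exactly that of a fixed-threshold CDM with $J_d$ attributes, $Q=I_{J_d}$ and an unrestricted profile distribution.*

Part (a) shows that $r(S)$ is the exact threshold in Proposition 2(a). Parts (c) and (d) attain it with binary attributes in the cases $r(S)=K+|S|$ and $r(S)=J$. Part (d) also shows that Proposition 1(b) cannot be improved by more than $K$.

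### 3.3 Model Selection

Suppose that $N$ subjects are sampled independently and that $Z$ has finite support. Let $(\widehat K_1,\widehat K_2)$ minimize

$$
-2\sup\log L(K_1',K_2')+p_{K_1',K_2'}\log N \tag{3}
$$

over a fixed finite candidate set. Here $L$ is the observed-data likelihood of the fixed-threshold EACDM, and $p_{K_1',K_2'}$ is strictly increasing in each index.

**Proposition 4 (Tolerance of BIC).** *Suppose both blocks satisfy (B2). Let the items in $S_1\cup S_2$ have all widths equal to $1-\varepsilon_N$, and let all other widths equal one. Assume the candidates include $(K_1,K_2)$ and $(K_1+|S_1|,K_2+|S_2|)$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon_N\le\varepsilon_0$, the following hold with probability tending to one.*

*(a) If $N\varepsilon_N^2/\log N\to0$, then $(\widehat K_1,\widehat K_2)=(K_1,K_2)$.*

*(b) If $N\varepsilon_N^2/\log N\to\infty$, then $\widehat K_d\ge r(S_d)$ for $d=1,2$.*

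*(c) In case (b), if the affected items are pure with three categories and $r(S_d)=K_d+|S_d|$ in both blocks, then $\widehat K_d=K_d+|S_d|$ for $d=1,2$.*

If all items are affected, any sufficiently small fixed error gives $\widehat K_d\ge J_d$. The selected model then cannot satisfy either identifiability condition of HOK, since both require $J_d\ge2\widehat K_d+1$.

## 4 Application to the Simulation Design and the PPMI Data

### 4.1 Simulation Design

All simulation designs of HOK satisfy (B2). Consider the one with $K_1=K_2=3$ and 24 three-category items per block, and move every upper threshold from $1$ to $1-\varepsilon$. For small $\varepsilon$, a model with at most 23 attributes in either block has error at least of order $\varepsilon$. A model with 27 attributes per block has error $O(\varepsilon^2)$. If the latter is a candidate, criterion (3) selects at least 24 attributes per block with probability tending to one.

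### 4.2 PPMI Data

A sufficiently wide category can be detected from a single frequency. For every predictor $x_j$ and every interior category $m$,

$$
\Phi(x_j-m+1)-\Phi(x_j-m)\le2\Phi(1/2)-1<0.383. \tag{4}
$$

Mixing preserves this bound. It therefore holds for every subject under every fixed-threshold EACDM. Given the covariates, subjects are independent. By Hoeffding's (1963) inequality, a sample proportion of at least $q>0.383$ has probability at most $\exp\{-2N(q-0.383)^2\}$.

Tables S2 and S3 of HOK report the following proportions for the $N=1127$ participants from the Parkinson's Progression Markers Initiative (PPMI).

| Item | Proportion in category 1 | Probability bound |
|---|---|---|
| 38 (urinary frequency) | 0.5581 | $<10^{-29}$ |
| 4 (tremor) | 0.5359 | $<10^{-22}$ |
| 6 (facial expression) | 0.5058 | $<10^{-14}$ |

The two tables contain 75 interior categories. After a Bonferroni correction, the fixed-threshold EACDM is rejected with $p<10^{-27}$, simultaneously for all latent dimensions and all $Q$-matrices. Both the motor and the non-motor block contain a violation.

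## 5 Discussion

These results do not contradict the identifiability theorems of HOK, which assume the stated thresholds. They show that the assumption cannot be relaxed to approximate equality when the dimension is unknown. Estimating the thresholds, as Wayman et al. (2025) do, returns the truth to the fitted family at its actual dimension.

Several limitations remain. First, Proposition 4 concerns the ordinary BIC. The modified BIC of HOK contains a classification-entropy term of order $N$ and is not covered, although Propositions 1 and 2 apply to whichever model it selects. Second, the constants in Proposition 2 are not explicit, so we make no claim about dimension inflation at a particular sample size. Third, the PPMI frequencies show a lack of fit, but they do not show that any reported attribute is spurious. Fourth, the bounds count attributes only for main-effects models, since interactions add predictor dimensions. Finally, we do not know whether the loss of $K$ in Proposition 1(b) is necessary.

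## References

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1–8.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. *ICML*. arXiv:2007.04470.

Culpepper, S. A. (2019). An exploratory diagnostic model for ordinal responses with binary attributes: identifiability and estimation. *Psychometrika*, 84, 921–940.

Gelfand, A. E. and Dey, D. K. (1994). Bayesian model choice: asymptotics and exact calculations. *Journal of the Royal Statistical Society B*, 56, 501–514.

Golden, R. M. and Hosseinpourkhoshkbari, R. (2026). Detection of cognitive diagnostic model misspecification using new Lancaster-Chesher information matrix tests. arXiv:2608.22554.

Gu, Y. and Xu, G. (2021). Sufficient and necessary conditions for the identifiability of the Q-matrix. *Statistica Sinica*, 31, 449–472.

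Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli*, 27, 2159–2188.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Huang, Z., Ouyang, J. and Kang, K. (2026). Endogeneity-aware cognitive diagnostic model for multidomain ordinal assessments. arXiv:2608.10913.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Lee, S. and Gu, Y. (2026). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7, 105–113.

Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

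Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium*, 1, 157–163.

Shaked, M. (1980). On mixtures from exponential families. *Journal of the Royal Statistical Society B*, 42, 192–198.

Wayman, E. A., Culpepper, S. A., Douglas, J. and Bowers, J. (2025). A restricted latent class model with polytomous attributes and respondent-level covariates. *Behaviormetrika*. arXiv:2408.13143.

---

# Supplementary Material: Main Proofs

## S1 A Posterior-Mean Inequality

We use the standard fact that $(\log\Phi)''<0$. It implies that $\psi=1/\Phi=\exp(-\log\Phi)$ is convex and decreasing.

Given $u\in\mathbb R^J$, let $\sigma_j=1$ if $u_j\ge0$ and $\sigma_j=-1$ otherwise. Given *cuts* $s_j\in\{1,\ldots,M_j-1\}$, define

$$
A_j=\begin{cases}\{Y_j\ge s_j\},&\sigma_j=1,\\ \{Y_j<s_j\},&\sigma_j=-1,\end{cases}
\qquad E=\bigcap_jA_j,\qquad E_{-j}=\bigcap_{i\ne j}A_i.
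$$

**Lemma 1.** *Let $R=P_\nu$, and suppose that $u^\top x=b$ on the support of $\nu$. For every choice of cuts,*

$$
b\ge\sum_j\Big[u_j(s_j-1)+|u_j|\,\Phi^{-1}\{R(A_j\mid E_{-j})\}\Big].
$$

*Proof.* We have $p(A_j\mid x)=\Phi\{\sigma_j(x_j-s_j+1)\}$. Let $\nu_E$ be the posterior distribution of $x$ given $E$, and let $\bar x$ be its mean. Conditional independence gives

$$
\int\psi\{\sigma_j(x_j-s_j+1)\}\,d\nu_E(x)=\frac{R(E_{-j})}{R(E)}=\frac1{R(A_j\mid E_{-j})}. \tag{S1}
$$

By Jensen's inequality, $\sigma_j(\bar x_j-s_j+1)\ge\Phi^{-1}\{R(A_j\mid E_{-j})\}$. Multiply by $|u_j|$, sum over $j$, and use $u^\top\bar x=b$. ∎

Identity (S1) is the usual leave-one-out predictive identity (Gelfand and Dey, 1994). Reading posterior means from ratios of marginal probabilities goes back to Robbins (1956).

Define the threshold error $e_{js}=s-1-\tau_{js}$. For an item with a designated narrow category $m_j$, put

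$$
\varepsilon_j=1-w_{jm_j}=e_{j,m_j+1}-e_{jm_j},\qquad \bar e_j=\tfrac12(e_{j,m_j+1}+e_{jm_j}).
$$

A cut $s_j\in\{m_j,m_j+1\}$ is *tight* if $A_j$ excludes category $m_j$, and *loose* otherwise. Thus the tight cut is $m_j+1$ when $\sigma_j=1$, and $m_j$ when $\sigma_j=-1$. For either sign,

$$
u_je_{js_j}=\begin{cases}u_j\bar e_j+\tfrac12|u_j|\varepsilon_j&\text{for the tight cut},\\ u_j\bar e_j-\tfrac12|u_j|\varepsilon_j&\text{for the loose cut}.\end{cases} \tag{S2}
$$

## S2 Proof of Proposition 1

Marginalizing items does not increase distance or affine dimension. We may therefore assume that $S$ contains all items.

The next lemma shows that loosening a few cuts concentrates the posterior of the true profile. Its random perturbation is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Let $E_\Lambda$ be the event $E$ with loose cuts on $\Lambda\subseteq S$ and tight cuts elsewhere. Put $W(\Lambda)=\sum_{j\in\Lambda}|u_j|\varepsilon_j$ and $W=W(S)$.

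**Lemma 2.** *Under (B1), there is $\theta>0$ depending only on $B$ with the following property. For every $u\ne0$ there are a set $\Lambda$ and a profile $c^*$ such that $W(\Lambda)\le W/4$ and, under the true model,*

$$
\mathbb E\big[\exp(\theta\|\mu_\alpha-\mu_{c^*}\|_2^2)\mid E_\Lambda\big]\le3\cdot4^K. \tag{S3}
$$

*Proof.* Let $h_j(c)$ be the logarithm of the ratio of the loose to the tight probability of $A_j$ under $P_c$. Then

$$
h_j(c)=\log\Phi(z+w_{jm_j})-\log\Phi(z),
$$

where $z=\sigma_j(\mu_{jc}-\tau_{js})$ and $s$ is the tight cut. Both arguments lie in $[-B,B]$, so $0\le h_j(c)\le H:=-\log\Phi(-B)$. The derivative in $z$ is $\int_z^{z+w_{jm_j}}(\log\Phi)''$. Hence

$$
|h_j(c)-h_j(c')|\ge\lambda|\mu_{jc}-\mu_{jc'}|,\qquad \lambda=B^{-1}\min_{[-B,B]}|(\log\Phi)''|>0.
$$

Include each item in a random set $T$ with probability $1/8$, and draw $t_j$ uniformly from $[0,H]$, all independently. Almost surely no $t_j$ equals any $h_j(c)$. Define

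$$
X(c,c')=\sum_j\mathbf 1\{j\in T\}\,\mathbf 1\{t_j\text{ lies between }h_j(c)\text{ and }h_j(c')\}\,|h_j(c)-t_j|.
$$

The summands are independent, lie in $[0,H]$, and have means $\{h_j(c)-h_j(c')\}^2/(16H)$. Since $e^{-x}\le1-x(1-e^{-H})/H$ on $[0,H]$,

$$
\mathbb E\,e^{-X(c,c')}\le\exp(-\theta\|\mu_c-\mu_{c'}\|_2^2),\qquad \theta=\frac{(1-e^{-H})\lambda^2}{16H^2}.
$$

By Markov's inequality, the two requirements

$$
W(T)\le W/4,\qquad \sum_{c,c'}\exp\{\theta\|\mu_c-\mu_{c'}\|_2^2-X(c,c')\}\le3\cdot4^K \tag{S4}
$$

fail with probabilities at most $1/2$ and $1/3$. Fix a realization that satisfies both.

For $\pi_c>0$ and $\Lambda\subseteq T$, put

$$
\ell(c,\Lambda)=\log\{\pi_cP_c(E_\Lambda)\}-\sum_{j\in\Lambda}t_j=\ell(c,\emptyset)+\sum_{j\in\Lambda}\{h_j(c)-t_j\}.
$$

For fixed $c$, the maximizer is $\Lambda_c=\{j\in T:h_j(c)>t_j\}$. Let $c^*$ maximize $\ell(c,\Lambda_c)$, and take $\Lambda=\Lambda_{c^*}$. Then $W(\Lambda)\le W(T)\le W/4$, and

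$$
\ell(c,\Lambda)=\ell(c,\Lambda_c)-X(c,c^*)\le\ell(c^*,\Lambda)-X(c,c^*).
$$

It follows that $\Pr(\alpha=c\mid E_\Lambda)\le e^{-X(c,c^*)}$. The second part of (S4) now gives (S3). ∎

*Posterior variances.* Let $v$ denote an upper bound on $\sum_j\operatorname{Var}(\mu_{j\alpha}\mid E_\Lambda)$ that is valid for every $u$. This sum is at most $\mathbb E[\|\mu_\alpha-\mu_{c^*}\|_2^2\mid E_\Lambda]$. By (S3) and Jensen's inequality, we may take

$$
v=3K/\theta. \tag{S5}
$$

Suppose that distinct profiles have squared distance at least $L$. For $x=0$ and for $x\ge L$ we have $x\le(2/\theta)e^{-\theta L/2}e^{\theta x}$. In that case we may take

$$
v=(6/\theta)\,4^Ke^{-\theta L/2}. \tag{S6}
$$

*The Jensen gap under the truth.* For a random variable $X\in[-B,B]$, Taylor's theorem gives $0\le\mathbb E\psi(X)-\psi(\mathbb EX)\le\frac12\max\psi''\cdot\operatorname{Var}X$. Therefore

$$
\psi^{-1}\{\mathbb E\psi(X)\}\ge\mathbb EX-C_1\operatorname{Var}X,\qquad C_1=\frac{\max_{[-B,B]}\psi''}{2\min_{[-B,B]}|\psi'|}.
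$$

Identity (S1) also holds for the true model, with $\sigma_j(\mu_{j\alpha}-\tau_{js_j})$ as the argument of $\psi$. For tight or loose cuts it follows that

$$
\Phi^{-1}\{P(A_j\mid E_{-j})\}\ge\sigma_j\{\mathbb E(\mu_{j\alpha}\mid E)-\tau_{js_j}\}-C_1\operatorname{Var}(\mu_{j\alpha}\mid E). \tag{S7}
$$

*Completion of the proof.* Suppose $\operatorname{dist}(P,\mathcal F_r)=0$. There are finitely many choices of signs and cuts, and $P$ has full support. We can therefore choose $R=P_\nu\in\mathcal F_r$ such that, for all of these choices and all $j$,

$$
\big|\Phi^{-1}\{R(A_j\mid E_{-j})\}-\Phi^{-1}\{P(A_j\mid E_{-j})\}\big|\le\varepsilon/8. \tag{S8}
$$

Let $\mathcal N$ be the space of vectors $u$ such that $\Delta^\top u=0$ and $u^\top x$ is constant on the support of $\nu$. Its dimension $D$ satisfies $D\ge|S|-K-r$.

Assume $D\ge1$, and let $u$ be a vertex of the polytope $\mathcal N\cap[-1,1]^S$. At least $D$ constraints are active at a vertex, so $\|u\|_1\ge D$. This is the vertex argument familiar from Beck and Fiala (1981). Hence $W\ge\varepsilon\|u\|_1\ge\varepsilon D$.

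Let $b$ be the constant value of $u^\top x$. Apply Lemma 1 to the event $E_\Lambda$ of Lemma 2. Use (S8), (S7), the bound $|u_j|\le1$, the identity $u^\top\mu_c=u^\top\beta_0$, and then (S2). This gives

$$
\begin{aligned}
b&\ge u^\top\beta_0+\sum_ju_je_{js_j}-C_1v-\varepsilon\|u\|_1/8\\
&\ge u^\top(\beta_0+\bar e)+W/2-W(\Lambda)-C_1v-W/8\\
&\ge u^\top(\beta_0+\bar e)+W/8-C_1v.
\end{aligned}
$$

The same argument applies to $(-u,-b)$, with its own set $\Lambda$. Adding the two inequalities yields

$$
\varepsilon D\le W\le8C_1v.
$$

With (S5), we obtain $D\le24C_1K/(\theta\varepsilon)$, which also holds if $D=0$. Thus $r\ge|S|-(1+24C_1/\theta)K/\varepsilon$, proving (a).

For (b), use (S6) with $L=C\{K+\log(1/\varepsilon)\}$. If $C$ is large enough in terms of $B$, then $8C_1v<\varepsilon$. This forces $D=0$, so $r\ge|S|-K$. ∎

## S3 Proof of Proposition 2

We argue along sequences with $\varepsilon\to0$ and suppress the sequence index. The thresholds and the competitor may vary, while $(\beta_0,\Delta,\pi)$ is fixed. The main step shows that a close competitor must reproduce each true class separately.

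**Lemma 3.** *Assume (B2). Suppose that $|w_{jm}-1|\le\varepsilon$ for all $j,m$, and that $\|P_\nu-P\|_1=o(\varepsilon)$. Then for each $c$ there is a probability measure $\nu_c$, supported within the support of $\nu$, such that $\|P_{\nu_c}-P_c\|_1=o(\varepsilon)$.*

*Proof.* **Test functions.** Let $V_j$ be the span of $1$ and the functions $\Phi(x_j-s+1)$, $1\le s<M_j$. These functions are linearly independent, because the derivatives of the latter, divided by the normal density $\phi(x_j)$, are distinct exponentials. Let $V$ be the span of the products $\prod_jf_j(x_j)$ with $f_j\in V_j$.

Each $f\in V$ has a unique expansion $f(x)=\sum_y\tilde f(y)p(y\mid x)$. For a response distribution $R$, put $R[f]=\sum_y\tilde f(y)R(y)$. For fixed $f\in V$,

$$
\int f\,d\nu=P_\nu[f]=P[f]+o(\varepsilon). \tag{S9}
$$

Since $P_c[\Phi(x_j-s+1)]=\Phi(\mu_{jc}-\tau_{js})$ and $P_c$ is a product distribution,

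$$
P_c\Big[\prod_jf_j\Big]=\prod_j\{f_j(\mu_{jc})+O(\varepsilon)\}. \tag{S10}
$$

As in the theory of Tchebycheff systems (Karlin and Studden, 1966), we use nonnegative functions with one double zero. For an ordinal item, $V_j$ contains

$$
g_a(x)=\Phi(x-1)-\Phi(a-1)-e^{a-1/2}\{\Phi(x)-\Phi(a)\}.
$$

We have $g_a(a)=0$ and $g_a'(x)=\phi(x)(e^{x-1/2}-e^{a-1/2})$. Thus $g_a(x)$ lies between two positive constant multiples of $\min(|x-a|,1)^2$.

Choose four pure ordinal items for each attribute and call them its *anchors*. Each anchor has two possible true predictor values. Fix $\eta\in(0,1)$ smaller than one third of every anchor loading, and call two numbers *close* if they differ by at most $\eta$. Define

$$
\rho_{jc}(x)=\min(|x_j-\mu_{jc}|,1),
$$

$$
U_c=\{x:\ x_j\text{ is close to }\mu_{jc}\text{ for all but at most one ordinal item }j\}.
$$

The sets $U_c$ are disjoint, because distinct profiles differ on at least four anchors.

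A *selector for $c$* is a function

$$
G(x)=\prod_j\frac{g_{a_j}(x_j)}{g_{a_j}(\mu_{jc})}\in V,
$$

where $j$ runs over two chosen anchors of each attribute, and $a_j$ is the predictor value of anchor $j$ other than $\mu_{jc}$. A selector is nonnegative. If its anchors are all close to their values under $c$, it is bounded below by a positive constant that does not depend on $\eta$. For each $c'\ne c$, at least two of its factors vanish at $\mu_{c'}$.

**Step 1: the mass outside $\bigcup_cU_c$ is $o(\varepsilon)$.** Fix an attribute, and let $a_j^0$ and $a_j^1$ be the two values of anchor $j$. For an ordered split of its anchors into pairs $T$ and $T'$, put

$$
F=\prod_{j\in T}g_{a_j^0}(x_j)\prod_{j\in T'}g_{a_j^1}(x_j).
$$

Two factors vanish at every $\mu_c$. By (S9) and (S10), $\int F\,d\nu=o(\varepsilon)$.

Suppose that at most two anchors are close to their values $a_j^0$, and at most two are close to their values $a_j^1$. Choose the split with the former in $T'$ and the latter in $T$. Then $F(x)$ is at least a positive constant depending on $\eta$. By Markov's inequality, such points have mass $o(\varepsilon)$.

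Outside a set of mass $o(\varepsilon)$, each $x$ therefore has a profile $c$ for which at least three anchors of every attribute are close to their values under $c$. If $x\notin U_c$, two ordinal items $i$ and $j$ are not close to their values under $c$. Take a selector $G$ for $c$ that uses only close anchors, and put

$$
F=g_{\mu_{ic}}(x_i)\,g_{\mu_{jc}}(x_j)\,G\in V.
$$

Again $F(x)$ is bounded below, and at least two factors vanish at every true mean vector. There are finitely many such functions, so these points also have mass $o(\varepsilon)$.

**Step 2: second moments.** Let $j$ be ordinal. At any $x\in U_c$, every attribute has two close anchors other than $j$. The sum of all selectors for $c$ that avoid $j$ is thus bounded below on $U_c$. For each such selector, (S9) and (S10) give $\int g_{\mu_{jc}}(x_j)G\,d\nu=O(\varepsilon)$. Hence

$$
\int_{U_c}\rho_{jc}^2\,d\nu\le C\varepsilon, \tag{S11}
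$$

where $C$ does not depend on $\eta$.

**Step 3: separating the classes.** Put $t_c(f)=\int_{U_c}f\,d\nu-\pi_cP_c[f]$. By (S9) and Step 1,

$$
\sum_ct_c(f)=o(\varepsilon)\qquad\text{for every fixed }f\in V. \tag{S12}
$$

Fix $c$. The space $V$ is spanned by functions $f=f_0\prod_{j\in T}f_j$ of the following form: $T$ is a set of ordinal items, each $f_j\in V_j$ vanishes at $\mu_{jc}$, and $f_0$ is a product of factors belonging to binary items. Note that $|f_j|\le C\rho_{jc}$. We prove by downward induction on $|T|$ that

$$
\limsup|t_c(f)|/\varepsilon\le C_f\,\eta, \tag{S13}
$$

with $C_f$ independent of $\eta$.

If $T$ contains three items $i,j,l$, then on $U_c$

$$
|f|\le C\rho_{ic}\rho_{jc}\rho_{lc}\le C\eta(\rho_{ic}^2+\rho_{jc}^2+\rho_{lc}^2).
$$

Also $P_c[f]=O(\varepsilon^3)$. Thus (S11) gives (S13).

If $|T|\le2$, choose a selector $G$ for $c$ that avoids $T$. For $c'\ne c$, two factors of $G$, say those of items $i$ and $j$, vanish at $\mu_{c'}$. On $U_{c'}$,

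$$
|fG|\le C\rho_{ic'}^2\rho_{jc'}^2\le C\eta(\rho_{ic'}^2+\rho_{jc'}^2),
$$

and $P_{c'}[fG]=O(\varepsilon^2)$. By (S11), the bound (S13) holds for $t_{c'}(fG)$. By (S12), it then holds for $t_c(fG)$.

Each factor of $G$ is one plus a function that vanishes at $\mu_c$. Therefore $fG-f$ is a sum of functions of the stated form with strictly larger sets $T$. The induction hypothesis now gives (S13) for $f$.

Since $V$ is finite-dimensional, we conclude that

$$
\limsup\ \varepsilon^{-1}\Big\|\int_{U_c}p(\cdot\mid x)\,d\nu(x)-\pi_cP_c\Big\|_1\le C\eta .
$$

Letting $\eta\to0$ slowly enough along the sequence makes this norm $o(\varepsilon)$. In particular, $\nu(U_c)=\pi_c+o(\varepsilon)$. Since $\pi_c>0$, we may take $\nu_c=\nu(\cdot\mid U_c)$. ∎

*Proof of (a).* Suppose no constants work. Then there is a sequence with $\varepsilon\to0$, a fixed set $S$, and competitors $P_\nu\in\mathcal F_{r(S)-1}$ such that $\|P_\nu-P\|_1=o(\varepsilon)$.

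Let $\mathcal W$ be the span of the columns of $\Delta$ and the vectors supported on $S$. Its dimension is $r(S)$. It therefore contains a unit vector $u$ for which $u^\top x$ equals a constant $b$ on the support of $\nu$.

Apply Lemma 1 to the measure $\nu_c$ of Lemma 3. On $S$, use the tight cuts of categories with $\varepsilon_j\ge\kappa\varepsilon$. Outside $S$, use $s_j=1$, so that $e_{js_j}=0$, and set $\bar e_j=0$. The distribution $P_c$ is a product with cell probabilities bounded away from zero. Hence

$$
\Phi^{-1}\{P_{\nu_c}(A_j\mid E_{-j})\}=\sigma_j(\mu_{jc}-\tau_{js_j})+o(\varepsilon).
$$

Lemma 1 and (S2), applied to both $u$ and $-u$, give

$$
\pm\{b-u^\top(\mu_c+\bar e)\}\ge\frac{\kappa\varepsilon}{2}\sum_{j\in S}|u_j|-o(\varepsilon).
$$

It follows that $u_j\to0$ for $j\in S$, and that $b-u^\top(\mu_c+\bar e)\to0$ for every $c$. Differences between profiles give $\Delta^\top u\to0$. Any limit point of $u$ is then a unit vector in $\mathcal W\cap\mathcal W^\perp$, which is impossible. ∎

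*Proof of (b).* If the claim fails, Lemma 3 applies along a sequence on which a fixed width satisfies $w_{jm}\ge1+\kappa\varepsilon$. Fix $c$, put $a=\mu_{jc}-\tau_{jm}$, and let $f(x)=g_a(x_j-m+1)$. This is a nonnegative member of $V$ whose coefficients stay bounded. Therefore

$$
0\le\int f\,d\nu_c=P_c[f]+o(\varepsilon)=\Phi(a-w_{jm})-\Phi(a-1)+o(\varepsilon).
$$

Since $a$ stays bounded, the right side is at most $-\kappa\varepsilon/C+o(\varepsilon)$, a contradiction. ∎

## S4 Proof of Proposition 3

*(a)* For an affected item of width $w$, let $d^2=w^{-2}-1$ with $d>0$, and let $\zeta\sim N(0,1)$. Then

$$
\Phi\{\mu-(s-1)w\}=\mathbb E\,\Phi(\mu/w+d\zeta-s+1). \tag{S14}
$$

Use independent variables $\zeta$ for the affected items of the block. The resulting predictor vector differs from $\mu_\alpha$ only on these items, so it lies in $\beta_0+\mathcal W$, with $\mathcal W$ as in Section S3. By Carathéodory's theorem, a finitely supported measure on this affine space gives the same response distribution.

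*(b)* In (S14), replace $\zeta$ by a symmetric random sign $\xi$. The first three moments agree, so each probability changes by $O(d^4)=O(\varepsilon^2)$, uniformly in $\mu$. The variable $(\xi+1)/2$ is a new binary attribute with loading $2d$ on one item.

Take the new attributes independent of each other and of $(\alpha,Z)$. Then (2) still holds: a new endogenous attribute has only an intercept, and a new exogenous attribute has zero coefficients in every regression. The result is an EACDM of the stated dimensions.

*(c)* Let $a_0<a_1$ be the two predictor values of an affected item. Let $\xi_t$ be the two-point variable with mean $0$, variance $1$ and third moment $t$. Its atoms $(t\pm\sqrt{t^2+4})/2$ and their probabilities are analytic in $t$. Define

$$
F(x)=\mathbb E\,\Phi(x+d\xi_t),\qquad q(z)=F^{-1}\{\Phi(z)\},\qquad \chi(a)=q(a)-q(a-w).
$$

These functions are analytic in all their arguments. Taylor expansion in $d$ gives $q(z)=z+d^2z/2-d^3t(z^2-1)/6+O(d^4)$, and hence

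$$
\chi(a)=w(1+d^2/2)-d^3tw(2a-w)/6+O(d^4).
$$

The function $\{\chi(a_0)-\chi(a_1)\}/d^3$ extends analytically to $d=0$, where it equals $tw(a_1-a_0)/3$. By the implicit function theorem, there is a continuous $t(d,w)$ near $(d,w)=(0,1)$ for which $\chi(a_0)=\chi(a_1)$.

The common value is $w(1+d^2/2)+O(d^3)$. For a small fixed $d_0>0$, it exceeds one at $d=d_0$ whenever $w$ is near one. At $d=0$ it equals $w<1$. It therefore equals one for some $d\in(0,d_0)$.

With this choice, give the item the predictor $q(\mu_{j\alpha})+d\xi_t$. Because the item is pure, this is a main-effects predictor with positive loadings on the original attribute and on one new attribute. For $a\in\{a_0,a_1\}$, its cumulative probabilities are

$$
F\{q(a)\}=\Phi(a),\qquad F\{q(a)-1\}=F\{q(a-w)\}=\Phi(a-w).
$$

These are the true values. Adding independent new attributes as in (b) gives an exact EACDM.

*(d)* A three-category distribution is determined by the point $(\Pr(Y\ge1),\Pr(Y\ge2))$. For width $w$, these points lie on the graph of $\Gamma_w(p)=\Phi\{\Phi^{-1}(p)-w\}$, which joins $(0,0)$ to $(1,1)$. Its slope at $p=\Phi(x)$ is $e^{wx-w^2/2}$, so it is strictly convex. For $w<1$ we have $\Gamma_w>\Gamma_1$ on $(0,1)$.

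Consider the line through the item's two true points on $\Gamma_w$. It lies above $\Gamma_1$ at both points. By strict convexity of $\Gamma_w$, it lies below $\Gamma_1$ at $p=0$ and at $p=1$. It therefore meets $\Gamma_1$ at two finite predictor values $a_0'<a_0$ and $a_1'>a_1$.

Each true conditional distribution is thus a mixture of the fixed-threshold distributions at $a_0'$ and $a_1'$. Give each item its own binary attribute that chooses between these two values. Draw these attributes independently given $\alpha$, with the corresponding mixture weights. Integrating out $\alpha$ gives the required CDM. ∎

## S5 Proof of Proposition 4

Write $\varepsilon=\varepsilon_N$. For each covariate value $z$, let $N_z$ be its count, and let $\widehat P_z$ and $P_z$ be the empirical and true response distributions. Up to a term common to all candidates, the first term of (3) is the deviance

$$
\mathcal D=2\inf_R\sum_zN_z\operatorname{KL}(\widehat P_z\,\|\,R_z)\ge0,
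$$

where $R$ ranges over the candidate model.

We have $N_z/N\to\Pr(Z=z)>0$ and $\|\widehat P_z-P_z\|_1=O_p(N^{-1/2})$. Pinsker's inequality and the chi-square bound give

$$
\tfrac12\|\widehat P_z-R_z\|_1^2\le\operatorname{KL}(\widehat P_z\,\|\,R_z)\le\frac{\|\widehat P_z-R_z\|_1^2}{\min_yR_z(y)}.
$$

For small $\varepsilon_0$, the cell probabilities of $P_z$ and of the approximations used below are uniformly bounded away from zero. For any fixed $z$, the block-$d$ marginal of a candidate belongs to $\mathcal F_{K_d'}$.

*(a)* The candidate $(K_1,K_2)$ contains a distribution within $O(\varepsilon)$ of the truth. Its deviance is $O(N\varepsilon^2)+O_p(1)=o_p(\log N)$. It therefore beats every other candidate that is at least as large in both coordinates.

If $K_d'<K_d$, apply Proposition 2(a) with $S=\emptyset$ and with $\varepsilon_0$ in place of $\varepsilon$. Since $r(\emptyset)=K_d$, the candidate stays a fixed distance from the truth. Its deviance is of order $N$, so it is not selected.

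*(b)* Suppose $K_d'<r(S_d)$ for some $d$. By Proposition 2(a) with $\kappa=1$, and because $\sqrt N\varepsilon\to\infty$, we have $\mathcal D\ge N\varepsilon^2/C$ with probability tending to one.

By Proposition 3(b), the candidate $(K_1+|S_1|,K_2+|S_2|)$ has $\mathcal D\le CN\varepsilon^4+O_p(1)$. For small $\varepsilon_0$, the difference is at least $N\varepsilon^2/(2C)-O_p(1)$. This exceeds the $O(\log N)$ difference in penalties.

*(c)* By Proposition 3(c), the candidate $(K_1+|S_1|,K_2+|S_2|)$ now has $\mathcal D=O_p(1)$. Every other candidate not excluded by (b) is at least as large in both coordinates. Its penalty is larger by a positive multiple of $\log N$, so it is not selected. ∎
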